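# A Size-Independent Approximation Threshold for Stable Maximin Access in Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximin access problem asks for $k$ seeds that maximize the smallest probability with which anyone in a network receives a message. Fish et al. proved that it is hard in directed networks under the independent cascade model, and left open how well it can be approximated. We settle this for *stable* instances: those in which $k$ seeds give everyone access at least $p$ even after the transmission probability $\alpha$ is lowered by a $1/\log^2(1/p)$ fraction.

Fix $\alpha\in(0,1)$ and a sufficiently small constant $p$. We show that guaranteeing access $p^{\log^*(1/p)-C}$ is NP-hard, where $C$ is an absolute constant. We also give a randomized polynomial-time algorithm that guarantees access $p^{\log^*(1/p)+C}$ with no extra seeds. The threshold depends on neither the size of the network nor the budget. A guarantee of the same form holds without a stability assumption for all $\alpha$ outside an instance-dependent set of small measure.

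## 1 Introduction

A campaign that reaches many people can still leave some of them with almost no chance of hearing it. When the message is a job opening or a health warning, those people matter. Fish et al. [10] therefore proposed choosing the initial recipients, or *seeds*, to maximize the *minimum access*: the lowest probability that any individual is informed.

This objective is difficult to optimize. Let $\alpha$ be the probability that a message crosses an edge. For $\alpha<(\sqrt5-1)/2$, Fish et al. showed that it is NP-hard to beat an approximation ratio of order $\alpha$ in directed networks. For $\alpha=O(1/n)$, they showed that matching the optimum takes a logarithmic factor more seeds. The heuristics they studied have exponentially small worst-case ratios, and they left open whether a ratio $\alpha^c$ is attainable.

These results say little about a basic case. Suppose that $k$ well-placed seeds could give everyone a one percent chance of being informed. Can an efficient algorithm promise everyone a constant chance, however large the network? If so, which constant?

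### 1.1 Our Work

We first strengthen the lower bound. For every fixed $\alpha$ and every sufficiently small constant $p$, it is NP-hard to tell networks with optimum at least $p$ from networks with optimum below $p^{\log^*(1/p)-C}$. In particular, neither a ratio $\alpha^c$ nor a guarantee $\mathrm{OPT}^c$ is attainable for a constant $c$.

We then show how little further this bound can go. Our hard instances are stable, meaning that access $p$ survives a slight decrease in $\alpha$. On every stable instance, our algorithm achieves $p^{\log^*(1/p)+C}$.

The algorithm is the less expected half. The closest deterministic problem, asymmetric $k$-center, is hard to approximate within $\log^*n-O(1)$, a factor that grows with the network [7]. Its hard instances give each vertex a great many possible sources. In a cascade, such a vertex is hard to keep uninformed unless its sources fail together. We prove that, after a slight increase in $\alpha$, either they seldom all fail or a single vertex has a fair chance of reaching a substantial share of them. We can afford to seed such vertices.

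**Limitations.** We do not know whether the algorithm's guarantee can be obtained for every network at every $\alpha$. We prove it under stability, and separately for most values of $\alpha$. The lower bounds concern directed networks only. The constants are large, and we make no claim about practical performance.

Our contributions are the following.

- We prove hardness with exponent $\log^*(1/p)-C$, for every fixed $\alpha$ and sufficiently small constant $p$ (Theorem 3).
- We match this exponent up to an additive constant on stable instances (Theorem 11 and Corollary 12), and give a version for most $\alpha$ (Corollary 13).
- On stable instances, we show that access $p^{1+o(1)}$ costs between $p^{-1+o(1)}$ and $p^{-3-o(1)}$ times as many seeds, independently of $n$ (Corollary 4 and Proposition 9).

### 1.2 Related Work

The cascade model comes from Kempe, Kleinberg, and Tardos [12]. Work on its maximin objective has mostly changed the problem or used heuristics. Tsang et al. [17] protect a small number of groups. Becker et al. [3] obtain a constant ratio, up to additive error, for lotteries over seed sets. Windham et al. [18] evaluate fast heuristics. The saturation method of Krause et al. [14] nearly matches the optimum with a factor $O(\log n)$ more seeds.

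Connection probabilities have been treated as distances by Ceccarello et al. [6] for clustering and by Bhaskara et al. [4] for adding edges. In our setting, that approach and Archer's algorithm for asymmetric $k$-center [2] give access $(\mathrm{OPT}/k)^{O(\log^*k)}$. This tends to zero as $k$ grows, even when the optimum is constant.

We borrow from the work on asymmetric $k$-center in both directions. The lower bound adapts the layered construction of Chuzhoy et al. [7]. The algorithm uses the center-capturing, halving and recursive covering steps of Panigrahy and Vishwanathan [16]. Our halving step is the majority coloring argument of Kreutzer et al. [15], and we use iterative reweighting as in Clarkson [8] and Becker et al. [3].

Slightly raising $\alpha$ is the sprinkling technique of percolation theory [11], and our variance bound is a differential inequality in the spirit of Aizenman and Barsky [1]. Lemma 5 is a sprinkled, directed analogue of an inequality conjectured by Kozma and Nitzan [13] and recently proved for undirected graphs (see [5]). We do not use that theorem. The main new ingredients are Lemma 7 and its use in Proposition 9, which remove the dependence on $n$ and $k$.

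## 2 Definitions

Let $G=(V,E)$ be a directed graph with $n$ vertices. Each arc is *open* independently with probability $\alpha$, and $P_\alpha$ and $E_\alpha$ denote probability and expectation. We write $S\to v$ if an open path, possibly of length zero, leads from the set $S$ to $v$. We write $S\to R$ if $S\to v$ for some $v\in R$.

Let $X_S$ be the set of vertices reached from $S$, and let $R_v$ be the set of vertices that reach $v$. The *access* $P_\alpha(S\to v)$ is nondecreasing in $\alpha$, and is monotone and submodular in $S$.

Given initial seeds $S_0$, possibly empty, and a budget $k$, put
$$\mu_\alpha(S)=\min_{v\in V}P_\alpha(S\to v),\qquad \mathrm{OPT}_\alpha=\max_{|S|\le k}\mu_\alpha(S_0\cup S).$$
We write $\log$ for the base-two logarithm. The number of times it must be applied to bring $z$ to at most $1$ is $\log^*z$.

**Definition (Stability).** For $p\le1/4$, an instance is *$p$-stable* if $\mathrm{OPT}_{(1-\varepsilon)\alpha}\ge p$, where $\varepsilon=1/\log^2(1/p)$.

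**Estimates.** Monte Carlo simulation estimates an access probability to within any inverse polynomial error. Our algorithms make polynomially many estimates, so we may assume that all of them are accurate, at the cost of an arbitrarily small failure probability.

To *test* an inequality $a\ge\theta$, we compare an estimate of $a$, accurate to within $\theta/4$, with $3\theta/4$. If the test passes, then $a\ge\theta/2$. If it fails, then $a<\theta$.

## 3 Hardness of Maximin Access

We start from the hardness of hypergraph vertex cover due to Dinur, Guruswami, and Khot [9], in the quantitative form used by Chuzhoy et al. [7].

**Theorem 1 ([9, 7]).** There is an integer $B\ge1$ such that, for every fixed even $d\ge B$, a polynomial-time reduction maps a 3SAT formula to a hypergraph with the following properties. It has $M$ vertices and at most $2^{d^B}M$ hyperedges, each of size at most $d$. If the formula is satisfiable, some vertex cover has size at most $3M/d$. Otherwise, every vertex cover has size at least $(1-1/d)M$.

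For an integer $c\ge1$, the factor by which the budget may be exceeded, define
$$d_1=10c+2B,\qquad d_{i+1}=2d_i\,2^{d_i^B}.$$

**Proposition 2.** Fix integers $c\ge1$ and $h,\ell\ge2$. Given $G$ and $k$, with no initial seeds, it is NP-hard to distinguish these cases:

- *Yes:* some $k$ seeds have $\mu_\alpha\ge\alpha^{\ell+1}$ for every $\alpha$.
- *No:* every set of at most $ck$ seeds has $\mu_\alpha\le d_1\cdots d_{h-1}\,\alpha^{h\ell}$ for every $\alpha$.

*Proof.* For $1\le i<h$, apply Theorem 1 to the same formula with $d=d_i$. Suppose the result has $M_i$ vertices and $M_i'$ hyperedges. Let $H_i$ consist of $d_1\prod_{j<i}M_j'\prod_{i<j<h}M_j$ disjoint copies of it. Then $H_i$ has as many hyperedges as $H_{i+1}$ has vertices.

We can therefore form layers $V_1,\dots,V_h$ in which $V_i$ is the vertex set of $H_i$ and $V_{i+1}$ is its set of hyperedges. The *parents* of a hyperedge are the vertices it contains. Add a root, which is the only parent of each vertex of $V_1$.

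Join every vertex $v$ to each of its parents by a separate path of $\ell$ arcs, directed toward $v$. Add a *return arc* from $v$ to every interior vertex of these paths. The graph has polynomial size. Set $k=1+6|V_1|/d_1$, so that $k\le7|V_1|/d_1$. The choice of $d_{i+1}$ makes $|V_i|/d_i$ fall by at least half at each layer, so
$$\sum_{i<h}|V_i|/d_i\le2|V_1|/d_1. \tag{1}$$

Suppose the formula is satisfiable. Seed the root and a minimum vertex cover of each $H_i$. By (1), this uses at most $k$ seeds. Every layer vertex has a seeded parent, and so has access at least $\alpha^\ell$. The return arcs give every interior vertex access at least $\alpha^{\ell+1}$.

Now suppose the formula is unsatisfiable, and let $|S|\le ck$. Move each interior seed to the end of its path. This does not lower the access of any layer vertex. Let $U_1=V_1\setminus S$, and let $U_{i+1}$ contain the unseeded vertices of $V_{i+1}$ whose parents all lie in $U_i$.

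Deleting one vertex from each hyperedge contained in $U_i$ leaves an independent set of $H_i$, whose size is at most $|V_i|/d_i$. Thus $U_i$ contains at least $|U_i|-|V_i|/d_i$ hyperedges, and
$$|U_{i+1}|\ge|U_i|-|V_i|/d_i-|S\cap V_{i+1}|.$$
By (1), $|U_h|\ge|V_1|\,(1-(2+7c)/d_1)>0$.

Take $v\in U_h$. None of its ancestors is a seed, except possibly the root. A simple path that ends at a layer vertex and starts at a layer vertex or the root uses no return arc. So $v$ can be informed only along one of at most $d_1\cdots d_{h-1}$ paths from the root, each with $h\ell$ arcs. A union bound finishes the proof. ∎

Taking $h=2$ and $\ell$ large already rules out every ratio that depends only on $\alpha$. More layers give the full lower bound.

**Theorem 3.** There is an absolute constant $C$ with the following property. For every fixed $\alpha\in(0,1)$ and every sufficiently small constant $p$, it is NP-hard to distinguish $p$-stable instances from instances with $\mathrm{OPT}_\alpha<p^{\log^*(1/p)-C}$.

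*Proof.* Put $\varepsilon=1/\log^2(1/p)$. Let $\ell$ be the largest integer with $((1-\varepsilon)\alpha)^{\ell+1}\ge p$. The Yes instances of Proposition 2 are then $p$-stable. For fixed $\alpha$ we have $\ell=\Theta(\log(1/p))$, so $(1-\varepsilon)^{\ell+2}\ge1/2$ when $p$ is small. The maximality of $\ell$ gives
$$\alpha^\ell\le2p/\alpha^2. \tag{2}$$

Take $c=1$, and let $h$ be the least index with $d_h>\ell$. Since $d_{i+1}\ge2^{d_i}$, we have $h\le\log^*\ell+1$. For small $p$, the No instances therefore satisfy
$$\mathrm{OPT}_\alpha\le(2\ell p/\alpha^2)^h<p^{h-1}.$$

To bound $h$ from below, set $e_i=d_i^{B+2}$. Then $e_{i+1}\le2^{(B+2)d_i^{B+1}}\le2^{e_i}$. Hence $\log^*\ell\le\log^*e_h\le h+O(1)$. For small $p$ we also have $\ell\ge\log\log(1/p)$, so $h\ge\log^*(1/p)-O(1)$, with an absolute constant. ∎

The access of a proposed solution can be checked by simulation. So, after increasing $C$ by one, no randomized polynomial-time algorithm guarantees access $p^{\log^*(1/p)-C}$ on $p$-stable instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Access close to $p$ remains out of reach even with many more seeds.

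**Corollary 4.** Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$. For every sufficiently small constant $p$, it is NP-hard to distinguish $p$-stable instances from instances in which every set of $p^{-1+2\gamma}k$ seeds has minimum access below $p^{1+\gamma}$.

*Proof.* Keep the same $\ell$, and take $h=2$ and $c=\lceil p^{-1+2\gamma}\rceil$. By (2), the bound in the No case is $d_1\alpha^{2\ell}=O(p^{1+2\gamma})$. ∎

## 4 How Access Spreads

To show that Theorem 3 cannot be improved much on stable instances, we need two facts about cascades. The first says that access can be passed through intermediaries. The second explains when many poorly informed vertices can all be missed at once.

### 4.1 Relaying

**Lemma 5 (Relaying).** Let $0<\eta\le1$ and $\beta e^\eta\le\alpha\le1$. For every set $S$ and vertex $v$,
$$P_\alpha(S\to v)\ge\frac\eta2\sum_RP_\beta(R_v=R)\,P_\alpha(S\to R).$$
In particular, if $P_\alpha(S\to a)\ge\theta$ for every $a\in A$, then $P_\alpha(S\to v)\ge\frac\eta2\,\theta\,P_\beta(A\to v)$.

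*Proof.* Give the arcs independent uniform labels in $[0,1]$, and call an arc $t$-open if its label is at most $t$. Condition on $R_v=R$ at parameter $\beta$. This says that every vertex of $R$ reaches $v$ inside $R$, and that no arc entering $R$ is $\beta$-open. If $S$ meets $R$, then $S\to v$. Assume it does not.

Let $Y$ count the arcs entering $R$ whose tails are reached from $S$ by $\alpha$-open paths outside $R$. The conditioning does not affect $Y$. Without the conditioning,
$$P_\alpha(S\to R)=E\,[1-(1-\alpha)^Y].$$
With it, the entering arcs are independently $\alpha$-open with probability $(\alpha-\beta)/(1-\beta)\ge\eta\alpha/2$. The conditional probability that $S\to v$ at parameter $\alpha$ is therefore at least
$$E\,[1-(1-\eta\alpha/2)^Y]\ge\frac\eta2\,E\,[1-(1-\alpha)^Y],$$
by concavity of $t\mapsto1-(1-t)^Y$. Now average over $R$. For the last assertion, keep only the sets $R$ that meet $A$. ∎

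The second assertion can be applied repeatedly with the same $\beta$ and $\alpha$, because its hypothesis on $S$ and its conclusion are both at $\alpha$.

### 4.2 Influential vertices

Fix a probability distribution $x$ on $V$. Let $N_S=x(X_S)$ be the mass reached from $S$, and put
$$f_S(t)=E_tN_S,\qquad I(t)=\max_{b\in V}f_{\{b\}}(t).$$
Thus $I(t)$ is the largest influence of a single vertex. Both functions are nondecreasing.

**Lemma 6.** For every $S$ and $0<t<1$, $\mathrm{Var}_t(N_S)\le I(t)\cdot t\,f_S'(t)$.

*Proof.* Reveal the cascade one arc at a time. Maintain the set $X$ of vertices reached so far, initially $S$. At each step, query an unqueried arc $e=(u,w)$ with $u\in X$ and $w\notin X$. When no such arc remains, $N_S$ is known.

Let $\Delta_e\ge0$ be the value of $N_S$ with $e$ open minus its value with $e$ closed. At a step that queries $e$, let $D$ be the expectation of $\Delta_e$ given the history. The corresponding increment of the Doob martingale of $N_S$ has conditional variance $t(1-t)D^2$.

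Every vertex of $X$ is reached without $e$. So a vertex gained by opening $e$ is reached from $w$ along a path that avoids $X$. No arc with its tail outside $X$ has been queried, and hence $D\le f_{\{w\}}(t)\le I(t)$. Each arc is queried at most once, so
$$\mathrm{Var}_t(N_S)\le t\,I(t)\sum_eE_t\big[\mathbf 1\{e\text{ is queried}\}\,\Delta_e\big]\le t\,I(t)\sum_eE_t\Delta_e.$$
The last sum equals $f_S'(t)$, by differentiating the product measure one arc at a time. ∎

The derivative can be very large at a particular $t$, but not throughout an interval. This gives the following dichotomy.

**Lemma 7 (Spreading).** Let $q,\eta\in(0,1]$, $\beta>0$ and $\beta e^{2\eta}\le\alpha\le1$. Put $\delta=q\eta$. If $f_Z(\beta)\ge q$, then at least one of the following holds:

1. $P_\alpha(N_Z>0)\ge1/2$.
2. Some vertex $b$ has $P_\alpha(N_{\{b\}}\ge\delta/2)\ge\dfrac{\eta}{4\ln(e/\delta)}$.

*Proof.* Let $\gamma=\beta e^\eta$. Both events are increasing, so it suffices to prove one of the bounds at some $t\le\alpha$.

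Suppose first that $I(\gamma)\le\delta$, and write $f=f_Z$. We have
$$\int_\beta^\gamma\frac{f'(t)}{f(t)^2}\,dt\le\frac1q,\qquad\int_\beta^\gamma\frac{dt}t=\eta.$$
So some $t\in(\beta,\gamma)$ has $tf'(t)\le f(t)^2/\delta$. Lemma 6 gives $E_tN_Z^2\le2f(t)^2$. By Cauchy–Schwarz, $P_t(N_Z>0)\ge1/2$.

Suppose instead that $I(\gamma)>\delta$. The function $I$ is the maximum of finitely many polynomials, and $\ln I$ increases by less than $\ln(1/\delta)$ on $[\gamma,\gamma e^\eta]$. So there is an interior point $t$, near which $I=f_{\{b\}}$ for one vertex $b$, such that
$$tI'(t)\le\Lambda I(t),\qquad\text{where }\Lambda=\ln(1/\delta)/\eta.$$
Lemma 6 gives $E_tN_{\{b\}}^2\le(1+\Lambda)I(t)^2$. By the Paley–Zygmund inequality,
$$P_t\big(N_{\{b\}}\ge I(t)/2\big)\ge\frac1{4(1+\Lambda)}\ge\frac\eta{4\ln(e/\delta)}.$$
Since $I(t)>\delta$, the second alternative holds. ∎

Both probability bounds are much larger than $q$ when $q$ is tiny. This will let us recover access that was lost by discarding seeds.

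## 5 Maximin Algorithms

We first bring the number of seeds within a size-independent factor of $k$. We then remove that factor. Throughout, $F$ is a set of vertices treated as seeds at no cost.

### 5.1 Greedy covers

**Lemma 8.** Let $1\le K\le n$, and suppose that $\mu_\beta(F\cup S^*)\ge p$ for some set with $|S^*|\le K$. The following can be computed in time polynomial in $n$ and $1/p$. In (a) and (c), $K$ is an integer.

(a) Given nonnegative vertex weights of total $W$, a set $S$ with $|S|\le3K$ and an exceptional set of weight at most $W/8$, such that $P_\beta(F\cup S\to v)\ge p/4$ for every other vertex $v$.

(b) Given a set $T$ with $|T|\ge K$, a set $T'$ with $|T'|\le K(1.02+\ln(|T|/K))$, such that $P_\beta(F\cup T'\to v)\ge p/200$ for every $v\in T$.

(c) Nonnegative vertex weights $y$ with $y(V\setminus F)\le3K$, such that $P_\beta(y(R_v)\ge p/16)\ge p/16$ for every $v$.

*Proof.* For weights $w$ of total $W$, define the deficit
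$$\mathrm{def}(S)=\sum_vw_v\max\{0,\,1-P_\beta(F\cup S\to v)/p\}.$$
The function $W-\mathrm{def}$ is monotone and submodular, and $\mathrm{def}(S^*)=0$. So some vertex always removes at least a $1/K$ fraction of the deficit. With sufficiently accurate estimates, $j$ greedy steps produce a set $S_j$ with
$$\mathrm{def}(S_j)\le\Big((1-1/K)^j+\frac1{1000n}\Big)W. \tag{3}$$

For (a), take $j=3K$. Call a vertex exceptional if it fails the test that its access is at least $p/2$. By (3), these vertices have weight at most $2(e^{-3}+0.001)W\le W/8$.

For (b), use unit weights on $T$. Put $m_j=\frac{100}{99}|T|(1-1/K)^j$, and stop at the first $j$ with $m_j\le K$. Form $T'$ by adding to $S_j$ each vertex of $T$ that fails the test that its access is at least $p/100$. By (3), $|T'|\le j+m_j+0.002$.

Let $\psi(z)=z$ for $z\le K$, and $\psi(z)=K(1+\ln(z/K))$ for $z\ge K$. For $i<j$, concavity gives $\psi(m_i)-\psi(m_{i+1})\ge(m_i/K)\,\psi'(m_i)=1$. Thus $j+m_j\le\psi(m_0)$, and the size bound follows from $\ln(100/99)<0.011$.

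For (c), start with unit weights and apply (a) for $r=\lceil4\log(2n)\rceil$ rounds. After each round, double the weights of the exceptional vertices. The final total weight is at most $n(9/8)^r<2^{r/2}$, so each vertex is exceptional in fewer than half of the rounds.

Let $y$ be the average of the indicator vectors of the $r$ sets $F\cup S$. Then $\min\{1,y(R_v)\}$ is at least the fraction of these sets that reach $v$. Its expectation is therefore at least $p/8$, which implies the claim. ∎

### 5.2 Access with extra seeds

Repeatedly covering one seed set by a smaller one loses access at every step. The number of steps grows with $n$, and so does the total loss. We avoid this by following each step with a repair based on Lemma 7.

**Proposition 9.** Let $p\in(0,1/2]$, $\lambda\in(0,1/4]$, $\beta>0$ and $\beta e^\lambda\le1$. Put $L=\log(1/(\lambda p))$. Suppose that $\mu_\beta(F\cup S^*)\ge p$ for some $|S^*|\le k$, where $1\le k\le n$. In randomized time polynomial in $n$, $1/p$ and $1/\lambda$, we can find a set $T$ with
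$$|T|=O(kp^{-3}\lambda^{-7}L^{14}),\qquad\mu_{\beta e^\lambda}(F\cup T)=\Omega(p\lambda^3L^{-6}).$$

On $p$-stable instances, this gives access $p^{1+o(1)}$ with $p^{-3-o(1)}k$ seeds as $p\to0$. Corollary 4 shows that some polynomial factor in $1/p$ is necessary.

*Proof.* Compute $y$ as in Lemma 8(c). For $j\ge1$, put
$$\eta_j=\frac\lambda{6j^2},\qquad q_j=\frac{\eta_{j+1}^3\,p}{64}.$$
Let $j_0$ be the largest positive integer $j$ that violates
$$2^j\ge2^{26}p^{-3}\eta_j^{-7}. \tag{4}$$
Then $j_0=O(L)$ and $2^{j_0}=O(p^{-3}\lambda^{-7}L^{14})$.

Set $J=\max\{j_0,\lceil\log n\rceil\}$, $\beta_J=\beta$ and $\beta_{j-1}=\beta_je^{3\eta_j}$. Since $\sum_j3\eta_j<\lambda$, all these parameters are at most $\beta e^\lambda$. Starting from $T_J=V$, we construct sets satisfying
$$|T_j|\le2^jk,\qquad\mu_{\beta_j}(F\cup T_j)\ge q_j,$$
down to $j=j_0$. The set $T_{j_0}$ proves the proposition. Suppose that $T_j$ is given, with $j>j_0$, and write $\eta=\eta_j$.

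*Shrinking.* Apply Lemma 8(a) with unit weights on $T_j$. Let $Z$ consist of the resulting seeds and the exceptional vertices of $T_j$. By (4), $|Z|\le3k+2^{j-3}k\le2^{j-2}k$.

The set $F\cup Z$ gives every vertex of $F\cup T_j$ access at least $p/4$ at $\beta$, and hence at every larger parameter. Lemma 5 and $\eta_{j+1}\ge\eta/4$ give
$$\mu_{\beta_je^\eta}(F\cup Z)\ge\frac\eta2\cdot\frac p4\cdot q_j\ge q,\qquad\text{where }q=2^{-15}\eta^4p^2. \tag{5}$$

*Repairing.* Put $\delta=q\eta$ and $\tau=p\delta\eta^2/64=2^{-21}\eta^7p^3$. Consider the potential
$$\Phi(Z)=\sum_ay_a\,P_{\beta_{j-1}}(F\cup Z\to a).$$
While some vertex $b$ passes the test $\Phi(Z\cup\{b\})-\Phi(Z)\ge\tau$, add it to $Z$. Let $T_{j-1}$ be the final set.

Each addition gains at least $\tau/2$, and the total gain is at most $y(V\setminus F)\le3k$. By (4), there are at most $6k/\tau\le2^{j-2}k$ additions. Thus $|T_{j-1}|\le2^{j-1}k$. At termination, every vertex has gain less than $\tau$.

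We claim that
$$y(R)\ge p/16\quad\Longrightarrow\quad P_{\beta_{j-1}}(F\cup T_{j-1}\to R)\ge\eta^2/2. \tag{6}$$
Suppose that $R$ violates this, and let $x$ be $y$ restricted to $R$ and normalized. By (5), Lemma 7 applies to $F\cup T_{j-1}$ between the parameters $\beta_je^\eta$ and $\beta_{j-1}$. Its first alternative is excluded by the choice of $R$.

Condition (4) gives $\ln(e/\delta)\le j$, and $\eta\le1/(4j)$. So the second alternative supplies a vertex $b$ that reaches $y$-mass at least $p\delta/32$ inside $R$ with probability at least $\eta^2$. With probability at least $\eta^2/2$, this happens while $F\cup T_{j-1}$ reaches no vertex of $R$. The gain of $b$ is then at least $(p\delta/32)(\eta^2/2)=\tau$, a contradiction.

Finally, apply the first assertion of Lemma 5 between $\beta$ and $\beta_{j-1}$. By (6) and the defining property of $y$,
$$\mu_{\beta_{j-1}}(F\cup T_{j-1})\ge\frac\eta2\cdot\frac p{16}\cdot\frac{\eta^2}2=q_{j-1}.$$
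There are $O(\log n)$ rounds, and all thresholds are inverse polynomial. ∎

### 5.3 Returning to the budget

To finish with only $k$ seeds, we need some room in the budget. We make it by first choosing seeds that provably replace optimal ones. The optimal seeds that remain turn out to be partly redundant.

For this subsection, let $\varepsilon,p\in(0,1/2]$, and assume that $\mathrm{OPT}_{(1-\varepsilon)\alpha}\ge p$. Put
$$\lambda=\varepsilon/2,\qquad\alpha_0=(1-\varepsilon)\alpha,\qquad\alpha_1=\alpha_0e^\lambda.$$
Note that $\alpha_1e^\lambda\le\alpha$.

**Lemma 10.** In polynomial time we can find sets $Z$ and $F\supseteq S_0$, with $k'=k-|Z|\ge0$, such that:

1. $P_{\alpha_0}(S_0\cup Z\to a)\ge p/4$ for every $a\in F$.
2. Some set $S'$ with $|S'|\le k'$ has $\mu_{\alpha_0}(F\cup S')\ge p$.
3. Some set $S''$ with $|S''|\le3k'/4$ has $\mu_{\alpha_1}(F\cup S'')\ge p'$, where $p'=\lambda^2p^3/64$.

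The sets $S'$ and $S''$ need not be found.

*Proof.* For each $v$, let $D(v)$ contain the vertices $u$ that pass the test $P_{\alpha_0}(\{v\}\to u)\ge p/2$. Start with $Z=\emptyset$, and maintain
$$F=S_0\cup\bigcup_{z\in Z}D(z),\qquad W_v=F\cup(V\setminus D(v)).$$
While some $v$ fails the test $P_{\alpha_0}(W_v\to v)\ge p$, add it to $Z$. Property 1 is immediate.

Let $S^*$ be optimal at $\alpha_0$. If $v$ fails its test, then $W_v$ cannot contain $S_0\cup S^*$. So $D(v)\setminus F$ contains a vertex of $S^*$, which now enters $F$. Hence $|Z|\le|S^*\cap F|$ throughout, and $S'=S^*\setminus F$ has property 2.

At termination, fix $s\in S'$. A vertex outside $D(s)$ is reached from $s$ with probability less than $p/2$. So $F\cup(S'\setminus\{s\})$ gives every vertex of $W_s$ access at least $p/2$ at $\alpha_0$. Since $s$ passed its test, Lemma 5 gives
$$\phi_s(S'\setminus\{s\})\ge\rho,\qquad\text{where }\phi_s(A)=P_{\alpha_1}(F\cup A\to s)\text{ and }\rho=\lambda p^2/8.$$

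Order $S'$ arbitrarily. Each $\phi_s$ is subadditive, so it is at least $\rho/2$ on the vertices before $s$ or on those after $s$. After reversing the order if necessary, the former holds for at least half of $S'$. Call these vertices *dependent*.

Color $S'$ with two colors, in order. Give each dependent $s$ a color such that $\phi_s$ is at least $\rho/4$ on the earlier vertices of the other color. Subadditivity makes this possible. Delete the dependent vertices of the color that is more common among them, and let $S''$ be what remains.

Then $|S''|\le3|S'|/4$, and $F\cup S''$ gives every vertex of $F\cup S'$ access at least $\rho/4$ at $\alpha_1$. Lemma 5 and property 2 give $\mu_{\alpha_1}(F\cup S'')\ge(\lambda/2)(\rho/4)p=p'$. ∎

**Algorithm.**

1. Compute $Z$, $F$ and $k'$ by Lemma 10. If $k'\le1$, return $Z$.
2. Compute $T$ by Proposition 9, with free seeds $F$, budget $k'$ and $\beta=\alpha_0$.
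3. While $|T|>16k'$, replace $T$ using Lemma 8(b), with $K=k'$, parameter $\alpha_0$ and access $p$.
4. While $|T|>k'$, replace $T$ using Lemma 8(b), with $K=3k'/4$, parameter $\alpha_1$ and access $p'$.
5. Return $Z\cup T$.

### 5.4 Approximation guarantees

**Theorem 11.** There is an absolute constant $C_0$ with the following property. Let $\varepsilon,p\in(0,1/2]$, and suppose that $\mathrm{OPT}_{(1-\varepsilon)\alpha}\ge p$. In time polynomial in $n$, $1/p$ and $1/\varepsilon$, and with high probability, the algorithm returns a set $S$ with $|S|\le k$ and
$$\mu_\alpha(S_0\cup S)\ge\left(\frac{\varepsilon p}{800}\right)^{\log^*(1/(\varepsilon p))+C_0}.$$

*Proof.* If $k'\le1$, then $S''$ is empty and $\mu_{\alpha_1}(F)\ge p'$. Lemma 5 gives $\mu_\alpha(S_0\cup Z)\ge(\lambda/2)(p/4)p'$, which suffices. Assume from now on that $k'\ge2$. Lemma 10 supplies the hypotheses needed in steps 2–4.

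Step 2 gives a set $T^0$ with
$$|T^0|\le(\varepsilon p)^{-O(1)}k',\qquad\mu_{\alpha_1}(F\cup T^0)\ge(\varepsilon p)^{O(1)}.$$

In step 3, the ratio $z=|T|/k'>16$ is replaced by at most $1.02+\ln z\le\log z$. This step therefore takes at most $\log^*(1/(\varepsilon p))+O(1)$ rounds.

In step 4, the ratio $z=|T|/K$ lies in $(4/3,64/3]$. Each round lowers it by at least
$$z-1.02-\ln z\ge4/3-1.02-\ln(4/3)>0.02.$$
This step takes $O(1)$ rounds, and the output has size at most $|Z|+k'=k$.

Let $T^0,\dots,T^m$ be the successive values of $T$. At $\alpha$, the set $S_0\cup S$ gives every vertex of $F\cup T^m$ access at least $p/4$. Apply Lemma 5 between $\alpha_1$ and $\alpha$ to pass from $F\cup T^i$ to $F\cup T^{i-1}$, for $i=m,\dots,1$.

A round of step 3 costs a factor $(\lambda/2)(p/200)=\varepsilon p/800$. A round of step 4 costs a factor $(\varepsilon p)^{O(1)}$. A last application of the lemma passes from $F\cup T^0$ to all of $V$, at a cost of $(\varepsilon p)^{O(1)}$. Multiplying these factors gives the bound. ∎

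This matches Theorem 3 up to an additive constant in the exponent.

**Corollary 12.** For all sufficiently small $p$, a randomized algorithm finds at most $k$ seeds with minimum access at least $p^{\log^*(1/p)+C_0+2}$ on every $p$-stable instance. Its running time is polynomial in $n$ and $1/p$.

*Proof.* Take $\varepsilon=1/\log^2(1/p)$ in Theorem 11. For small $p$, we have $\log^*(1/(\varepsilon p))\le\log^*(1/p)+1$ and $(\varepsilon/800)^{\log^*(1/p)+C_0+1}\ge p$. ∎

The slack in $\alpha$ matters only when $\alpha$ sits just above a point where the optimum drops sharply. Since the optimum is monotone in $\alpha$, such values are rare in every network.

**Corollary 13.** For every $\sigma\in(0,1)$ there are a constant $c_\sigma>0$ and a randomized algorithm with the following property. Given $G$, $S_0$ and $k$ with positive optimum, there is a union of intervals of total length less than $\sigma$ such that, for every $\alpha\in(0,1)$ outside it, the algorithm finds at most $k$ seeds with minimum access at least
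$$\theta=c_\sigma\,\mathrm{OPT}_\alpha^{\,\log^*(1/\mathrm{OPT}_\alpha)+C_0+2}.$$
Its running time is polynomial in $n$ and $1/\theta$.

*Proof.* For $j\ge1$, let $a_j$ be the least parameter at which the optimum is at least $2^{-j}$. It exists because the optimum is continuous and equals $1$ at parameter $1$. Put $\varepsilon_j=\sigma/(2j^2)$, and exclude the intervals $[a_j,a_j+\varepsilon_j]$. Their total length is less than $\sigma$.

For any other $\alpha$, let $j$ be the least positive integer with $\mathrm{OPT}_\alpha\ge2^{-j}$. Then $2^{-j}\ge\mathrm{OPT}_\alpha/2$ and $(1-\varepsilon_j)\alpha\ge a_j$. So Theorem 11 applies with $p=2^{-j}$ and $\varepsilon=\varepsilon_j$. Call its guarantee $\theta_j$.

For $j$ sufficiently large in terms of $\sigma$, the calculation in Corollary 12 gives $\theta_j\ge\frac12\mathrm{OPT}_\alpha^{\log^*(1/\mathrm{OPT}_\alpha)+C_0+2}$. For smaller $j$, the value $\theta_j$ is bounded below in terms of $\sigma$. In both cases $\theta_j/2\ge\theta$ for a suitable $c_\sigma$.

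The algorithm does not know $j$, so it tries $i=1,2,\dots$ in turn. It cuts each run off at the time bound of Theorem 11, and uses enough simulations that run $i$ errs with probability at most $2^{-i}/10$. It returns the first set of size at most $k$ that passes the test $\mu_\alpha(S_0\cup S)\ge\theta_i$. This happens for some $i\le j$, and the returned set has minimum access at least $\theta_i/2\ge\theta_j/2$. ∎
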